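# The Price of Separate Learners in Randomized Robust Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pokutta and Xu compute randomized solutions to robust problems with $n$ objectives by assigning one online learner to the uncertainty of each objective. Their guarantee loses a factor $n$, whereas a single learner for all objectives together would lose nothing. We show that the factor $n$ is optimal: any smaller factor takes exponentially many calls to the learners, and is NP-hard to achieve even on explicit bilinear instances.

We then determine how much joint learning helps. If any $k\ge2$ objectives can be learned together, the optimal factor is $(1+o(1))\,n/\log_{k/(k-1)}(n/k)$ as $n/k\to\infty$. Learners for pairs thus give $n/\log_2 n$, and a constant factor requires learning a constant fraction of the objectives together. For separate learners we also find the exact optimal guarantee in terms of the optimal value and the smallest nonzero loss.

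## 1 Introduction

Online learning solves robust optimization problems by simulating a game in which one player proposes decisions and others propose scenarios [1, 2, 3]. Much of the appeal of this method is its modularity: each objective or constraint needs only its own learner. This paper determines what that modularity costs when decisions are randomized.

Let $f^i:\mathcal X\times\mathcal U^i\to[0,1]$, for $i=1,\dots,n$, be losses such as constraint violations. Since $\mathcal X$ need not be convex, we look for a distribution $\mu$ on $\mathcal X$ solving

$$
\underset{\mu}{\text{Minimize}}\quad V(\mu):=\max_{u^1\in\mathcal U^1,\dots,u^n\in\mathcal U^n}\ \mathbb E_{x\sim\mu}\Big[\max_{i} f^i(x,u^i)\Big]. \tag{1}
$$

We write $\mathrm{OPT}$ for the optimal value. The adversary in (1) is partly anticipatory: the scenarios are fixed before $x$ is drawn, but the index $i$ is chosen afterwards.

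Pokutta and Xu [1] give guarantees at two extremes. A learner for the maximum of all $n$ losses yields value $\mathrm{OPT}+o(1)$ (their Theorem B.1). Separate learners yield $(n+1)\mathrm{OPT}+o(1)$ or $n\,\mathrm{OPT}+o(1)$ (their Theorems C.8 and C.9). As they note, the factor is harmless when $\mathrm{OPT}=0$. Once $\mathrm{OPT}\ge 1/n$, however, the guarantee is vacuous. We ask whether a better use of the learners avoids this, and what happens between the two extremes.

**Contribution.**

*Separate learners.* No black-box method improves the factor $n$ with subexponentially many calls. More generally, we determine the best guarantee for every value of $\mathrm{OPT}$ when all nonzero losses are at least $\theta$. For $\mathrm{OPT}<\theta$ it is at most $\theta\ln(\theta/(\theta-\mathrm{OPT}))$, regardless of $n$. For $\mathrm{OPT}\ge\theta$ it is exactly $\min\{1,n\,\mathrm{OPT}\}$.

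*Joint learners.* Suppose the maximum of any $k$ losses is learnable. Merging objectives into groups gives the factor $\lceil n/k\rceil$. We give an algorithm that gains a further logarithmic factor for every $k\ge2$, and a lower bound that matches it including the leading constant.

*Explicit instances.* Unless $\mathrm P=\mathrm{NP}$, the factor $n$ is also optimal in polynomial time, even when $\mathcal X$ is an explicit list and the losses are linear over products of simplices.

All proofs are in Appendix A.

## 2 Preliminaries and motivation

Throughout, $n\ge2$, $[n]=\{1,\dots,n\}$, and $t_+=\max\{t,0\}$. We assume that the extrema we write are attained. For $I\subseteq[n]$ put $F_I(x,u)=\max_{i\in I}f^i(x,u^i)$, and let $F=F_{[n]}$. Averaging over an optimal $\mu$ shows that every distribution $\nu$ on $\prod_i\mathcal U^i$ satisfies

$$
\min_{x\in\mathcal X}\mathbb E_{u\sim\nu}F(x,u)\le \mathrm{OPT}. \tag{2}
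$$

### 2.1 Earlier work

Ben-Tal et al. [2] reduce convex robust optimization to online learning. Chen et al. [3] turn approximate best responses to distributions into approximately robust randomized solutions. The outer loop of our Algorithm 3 is their reduction with the players exchanged. Bampis et al. [4] prove hardness results for the online minimization of a maximum. In our lower bounds the minimizing player's learning problem is easy.

Evaluating $V(\mu)$ for a fixed $\mu$ is welfare maximization with fractionally subadditive (XOS) bidders: the actions are items and the objectives are bidders. Demand queries give a $(1-1/e)$-approximation for that problem [5, 6], and learners for marginal gains do the same online [7]. A learner for $f^i$ need not supply either.

With value queries, welfare maximization has strong lower bounds obtained by hiding a random partition [6, 8]. We borrow that idea. Our task differs in three ways: the oracles accept arbitrary weights and reveal whole scenarios, they optimize over $k$ bidders jointly, and the algorithm must only find a good $\mu$, without evaluating it.

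The analysis in Section 4 is a correlation gap argument in the sense of [9], and the matching construction uses the budgeted uncertainty of Bertsimas and Sim [10]. We know of no earlier tight bound for $k$-wise access.

### 2.2 A motivating example

Let $\mathcal X=[M+n-1]$. The first objective has $\mathcal U^1=[M]$ and $f^1(x,u)=\mathbf 1[x=u]$. For $i\ge2$ there is no uncertainty, and $f^i(x)=\mathbf 1[x=M+i-1]$. Then

$$
V(\mu)=\max_{x\le M}\mu(x)+\sum_{x>M}\mu(x),\qquad \mathrm{OPT}=1/M.
$$

The distributional maximum algorithm of [1] minimizes $\max_i\max_u\mathbb E_\mu f^i(x,u)$, which here equals $\max_x\mu(x)$. It therefore converges to the uniform distribution, of value $n/(M+n-1)$. As $M$ grows, it loses the full factor $n$.

Yet the instance is easy, since minimizing the sum of the objectives solves it exactly. To identify a real barrier we need lower bounds against every way of using the learners.

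## 3 Learners and oracles

Following [1], a learner maps the history and a fresh random variable $\xi_t$ to its move in round $t$. The opposing sequence is *non-anticipatory* if its $t$-th term is chosen without access to $\xi_t,\xi_{t+1},\dots$. A *weak learner* has, for each $T$ and each such sequence, regret at most $R(T,\delta)$ with probability at least $1-\delta$. Learners for $x$ minimize, and learners for scenarios maximize.

We use one bound $R\ge0$, nondecreasing in $T$, for all learners, and put

$$
\bar R_T=\big(R(T,T^{-2})+1\big)/T.
$$

By a union bound over prefixes, the expected regret on a prefix of random length at most $T$ is at most $T\bar R_T$.

For lower bounds we give the algorithm exact optimization oracles and unlimited computation.

**Definition 3.1 ($k$-oracle model).** The actions are $\mathcal X=[N]$, each $\mathcal U^i\subseteq[0,1]^N$ is an unknown compact set, and $f^i(x,u)=u_x$. A query is a pair $(I,w)$ with $1\le|I|\le k$ and $w\in\mathbb R^N$. The oracle returns scenarios $(u^i)_{i\in I}$ maximizing $\sum_xw_xF_I(x,u)$. Its tie-breaking rule is part of the instance.

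Let $\rho(n,k)$ be the infimum of all $\rho$ for which some randomized algorithm, given $\eta>0$, makes $\mathrm{poly}(N,1/\eta)$ queries and guarantees $\mathbb EV(\mu)\le\rho\,\mathrm{OPT}+\eta$.

In this model, sampling from exponential weights is a weak learner for $x$. Follow the Perturbed Leader [11] with fresh perturbations is a weak learner for $F_I$, using one query per round. Both have regret $\mathrm{poly}(N)\sqrt{T\log(2/\delta)}$. Hence algorithms built from learners give upper bounds on $\rho(n,k)$, and query lower bounds apply to every method that uses the learners as black boxes.

**Theorem 3.2 (Main result).** *We have $\rho(n,1)=n$. Uniformly in $k\ge2$, as $n/k\to\infty$,*

$$
\rho(n,k)=(1+o(1))\,\frac{n}{\log_{k/(k-1)}(n/k)}.
$$

*Moreover, $\rho(n,k)=\Theta\big(n/(k\ln(en/k))\big)$ for all $2\le k\le n$.*

Both of our query lower bounds hide harmful scenarios behind harmless ones that the oracle prefers.

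**Definition 3.3.** A *$(v,b,p)$-gadget* consists of a finite set $B$, compact sets $D^i\subseteq[0,1]^B$ of *decoys*, and random finite sets $H^i\subseteq[0,1]^B$ of *hidden scenarios*, with the following properties.

1. For all $d^i\in D^i$, the average of $\max_id^i_x$ over $x\in B$ is at most $v$.
2. For every outcome of the sets $H^i$, some distribution on $\prod_iH^i$ satisfies $\mathbb E\max_iz^i_x\ge b>0$ for all $x\in B$.
3. For each fixed query $(I,w)$ with $|I|\le k$ and $w\in\mathbb R^B$, with probability at least $1-p$ the maximum over $\prod_{i\in I}(D^i\cup H^i)$ is attained by decoys alone.

**Proposition 3.4.** *Suppose a $(v,b,p)$-gadget exists, and let $L\in\mathbb N$ and $\sigma\in(0,1)$. For every randomized algorithm making at most $Q$ queries, there is an instance with $N=L|B|$ and $\mathrm{OPT}\le v$ on which*

$$
\mathbb P\big[V(\mu)\le(1-\sigma)b\big]\le \frac1{\sigma L}+QLp.
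$$

*The instance uses only loss values that occur in the gadget.*

## 4 Warmup: One learner per objective

**Assumption 4.1 (Separate learnability).** There is a weak learner $\mathcal L^i$ for $u^i$ with respect to each $f^i$, and a weak learner $\mathcal L_x$ for $x$ with respect to $\frac1n\sum_if^i$.

This follows from Assumption 5.1 of [1]. Our algorithm is their distributional maximum algorithm with the weights on the objectives frozen at $1/n$.

> **Algorithm 1 (Uniform weights).**
> 1. Run $\mathcal L_x,\mathcal L^1,\dots,\mathcal L^n$ against each other for $T$ rounds, with simultaneous moves and independent randomness.
> 2. Return the empirical distribution $\bar\mu$ of $x_1,\dots,x_T$.

An instance has *threshold* $\theta\in[0,1]$ if all its losses lie in $\{0\}\cup[\theta,1]$. Every instance has threshold $0$. Define

$$
\Psi_\theta(v)=\begin{cases}\min\big\{1,\ n\theta\big(1-(1-v/\theta)^{1/n}\big)\big\},& v<\theta,\\ \min\{1,\ nv\},& v\ge\theta.\end{cases}
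$$

**Theorem 4.2.** *Under Assumption 4.1, on an instance with threshold $\theta$, Algorithm 1 satisfies, with probability at least $1-(n+1)\delta$,*

$$
V(\bar\mu)\le\Psi_\theta(\mathrm{OPT})+2nR(T,\delta)/T.
$$

The algorithm knows neither $\theta$ nor $\mathrm{OPT}$, and its guarantee is optimal for all values of both.

**Theorem 4.3.** *Fix $n$, $\theta$, $v\in(0,1]$, $0<b_0<\Psi_\theta(v)$, and $\delta>0$. There is $c>0$ such that the following holds for infinitely many $N$. For every randomized $1$-oracle algorithm making at most $e^{cN}$ queries, some instance with threshold $\theta$ and $\mathrm{OPT}\le v$ forces $V(\mu)>b_0$ with probability at least $1-\delta$.*

**Remark 4.4 (Violation probabilities).** For $\theta=1$, Problem (1) minimizes the worst-case probability of violating some constraint. The optimal guarantee is then at most $-\ln(1-\mathrm{OPT})$, and the optimal factor is $1/(1-(1-1/n)^n)<e/(e-1)$. Section 2.2 shows that learning the weights can lose a factor arbitrarily close to $n$ on this same class.

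**Remark 4.5 (Strong learners).** Replacing each $\mathcal U^i$ by its convex hull changes neither $V$ nor the validity of the $1$-oracle's answers. On these hulls, Online Frank–Wolfe [12] is a deterministic learner using one query per round, so it is a strong learner in the sense of [1]. Strong learners therefore do not improve the factor $n$.

## 5 Joint learners for $k$ objectives

In this section $k\ge2$.

**Assumption 5.1 ($k$-wise learnability).** For each nonempty $I\subseteq[n]$ with $|I|\le k$, there is a weak learner $\mathcal L^I$ for $(u^i)_{i\in I}$ with respect to $F_I$. There is also a weak learner $\mathcal L_x$ for $x$ with respect to $F$.

### 5.1 Upper bound via splitting

We first compute an approximate best response to a distribution $\mu$ that we can sample.

The subroutine $\mathrm{Fit}(I,A,\mu)$, for $A\subseteq\mathcal X$, is an online-to-batch conversion. It starts a fresh copy of $\mathcal L^I$. In each of $T$ steps it records the learner's pending move and draws $x\sim\mu$. If $x\in A$, it feeds $x$ to the learner, which then produces its next move. At the end it returns a uniformly random recorded move.

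Put $J=\lfloor\log_{k/(k-1)}(n/k)\rfloor$.

> **Algorithm 2 (Split$(\mu)$).**
> 1. Start with arbitrary scenarios, and activate one uniformly random index.
> 2. In each stage $r=0,\dots,J-1$, with $n_r$ indices active:
>    - Let the *owner* of $x$ be the least active index maximizing $f^i(x,u^i)$ at the start of the stage.
>    - Partition the active indices into $\lceil n_r/(k-1)\rceil$ groups of size at most $k-1$. Let $A_G$ be the set of actions owned by members of group $G$.
>    - For each $G$, activate an index $j_G$, sampled uniformly without replacement from the inactive indices.
>    - Replace the scenarios of $G\cup\{j_G\}$ by $\mathrm{Fit}(G\cup\{j_G\},A_G,\mu)$.
> 3. Return the current scenarios.

In each stage every action is offered to one new random objective, which gains about $V(\mu)/n$. The active set grows by a factor of only about $k/(k-1)$, so this gain can be collected $J$ times.

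**Proposition 5.2.** *Suppose $J\ge k$, and let $\alpha=(1-J/n)(J-k+1)/n$. Then $\alpha>0$, and the output $u$ of Algorithm 2 satisfies*

$$
\mathbb E_u\mathbb E_{x\sim\mu}F(x,u)\ge\alpha V(\mu)-n\bar R_T.
$$

Responding to the realized move of a weak learner would be anticipatory. We respond to the law of that move instead.

> **Algorithm 3 (Robust optimization via splitting).**
> 1. For $t=1,\dots,T$:
>    - Let $\mu_t$ be the law of the next move of $\mathcal L_x$ given the history. It is sampled using independent copies of $\xi_t$.
>    - Compute $u_t=\mathrm{Split}(\mu_t)$. Then draw the actual move $x_t$ and feed $u_t$ to $\mathcal L_x$.
> 2. Return the mixture $\bar\mu=\frac1T\sum_t\mu_t$, represented by the stored histories.

**Theorem 5.3.** *Under Assumption 5.1, if $J\ge k$, Algorithm 3 makes $O(nT^2)$ calls to the learners and satisfies*

$$
\mathbb EV(\bar\mu)\le\big(\mathrm{OPT}+(n+1)\bar R_T\big)/\alpha .
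$$

### 5.2 Lower bound via exponential budgets

Our decoys are the vectors that satisfy a budget on an exponential moment with rate $\lambda$. Roughly, adding a decoy to $j$ others raises their maximum by $\lambda^{-1}\ln((j+1)/j)$, while adding a hidden scenario raises it by $1/n$ on average. With $\lambda$ slightly below $n\ln(k/(k-1))$, every group of at most $k$ objectives prefers decoys. Yet all $n$ decoys together reach only about $\lambda^{-1}\ln(n/k)$.

**Theorem 5.4.** *Let $2k/n\le\epsilon\le1/4$, and put*

$$
\lambda=-n\ln\Big(1-\frac{1-3\epsilon}{k}\Big),\qquad v=\frac1\lambda\ln\Big(1+\frac n{\epsilon k}\Big).
$$

*Let $N\ge n^{10}$ be a multiple of $n^2$. For every randomized $k$-oracle algorithm making at most $\exp(N/(2n^8))$ queries, some instance with $\mathrm{OPT}\le v$ forces $V(\mu)>1-\epsilon$ with probability at least $1-\epsilon$.*

## 6 Explicit instances

Call an instance *explicit* if $\mathcal X$ is given as a list, each $\mathcal U^i$ is a product of simplices, and each $f^i(x,\cdot)$ is a given rational linear function with values in $[0,1]$. Each separate objective then has an efficient learner, and nothing is hidden behind an oracle.

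**Theorem 6.1.** *Fix $n\ge2$ and $1\le\rho<n$. There is $\eta>0$ such that, unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm finds a probability vector $\mu$ with $V(\mu)\le\rho\,\mathrm{OPT}+\eta$ on every explicit instance.*

The proof uses Label Cover [13, 14], with partitions of the labels as in [15] and the collision probability used in [16]. Hardness of estimating the value does not by itself make finding $\mu$ hard. For that step we adapt Selman's self-reduction argument for P-selective sets [17].

## References

[1] S. Pokutta, H. Xu. Adversaries in online learning revisited: with applications in robust optimization and adversarial training. arXiv:2101.11443, 2021.

[2] A. Ben-Tal, E. Hazan, T. Koren, S. Mannor. Oracle-based robust optimization via online learning. *Oper. Res.*, 2015.

[3] R. Chen, B. Lucier, Y. Singer, V. Syrgkanis. Robust optimization for non-convex objectives. *NeurIPS*, 2017.

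[4] E. Bampis, D. Christou, B. Escoffier, N. K. Thang. Online learning for min-max discrete problems. arXiv:1907.05944, 2019.

[5] U. Feige. On maximizing welfare when utility functions are subadditive. *SIAM J. Comput.*, 2009.

[6] S. Dobzinski, N. Nisan, M. Schapira. Approximation algorithms for combinatorial auctions with complement-free bidders. *Math. Oper. Res.*, 2010.

[7] M. Streeter, D. Golovin, A. Krause. Online learning of assignments. *NeurIPS*, 2009.

[8] V. Mirrokni, M. Schapira, J. Vondrák. Tight information-theoretic lower bounds for welfare maximization in combinatorial auctions. *EC*, 2008.

[9] S. Agrawal, Y. Ding, A. Saberi, Y. Ye. Price of correlations in stochastic optimization. *Oper. Res.*, 2012.

[10] D. Bertsimas, M. Sim. The price of robustness. *Oper. Res.*, 2004.

[11] A. Kalai, S. Vempala. Efficient algorithms for online decision problems. *J. Comput. Syst. Sci.*, 2005.

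[12] E. Hazan, S. Kale. Projection-free online learning. *ICML*, 2012.

[13] S. Arora, C. Lund, R. Motwani, M. Sudan, M. Szegedy. Proof verification and the hardness of approximation problems. *J. ACM*, 1998.

[14] R. Raz. A parallel repetition theorem. *SIAM J. Comput.*, 1998.

[15] U. Feige. A threshold of ln n for approximating set cover. *J. ACM*, 1998.

[16] I. Dinur, D. Steurer. Analytical approach to parallel repetition. *STOC*, 2014.

[17] A. Selman. P-selective sets, tally languages, and the behavior of polynomial time reducibilities on NP. *Math. Systems Theory*, 1979.

## A Proofs

We use Hoeffding's inequality in the following form. A sum of $m$ independent variables, each confined to an interval of length $\ell$, exceeds its mean by more than $t$ with probability at most $\exp(-2t^2/(m\ell^2))$.

### A.1 Proof of Proposition 3.4

Let $\mathcal X$ consist of disjoint copies $B_1,\dots,B_L$ of $B$. Draw the hidden sets and, independently, a uniform index $\ell^*\in[L]$. A scenario for objective $i$ chooses one vector on each block: from $D^i$ on $B_{\ell^*}$, and from $D^i\cup H^i$ on every other block.

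By property 1, the uniform distribution on $B_{\ell^*}$ shows that $\mathrm{OPT}\le v$. By property 2, every $\mu$ satisfies

$$
V(\mu)\ge b\,\big(1-\mu(B_{\ell^*})\big). \tag{3}
$$

Consider also the *reference instance*, in which all blocks contain only decoys. A query decomposes over the blocks. Let the true oracle agree with the reference oracle whenever the reference answer is optimal.

Run the algorithm on the reference instance. Its queries and its output $\mu_0$ are independent of $\ell^*$ and of the hidden sets. By property 3 and a union bound over queries and blocks, the true run with the same random seed differs from this run with probability at most $QLp$.

Since $\mathbb E\mu_0(B_{\ell^*})=1/L$, Markov's inequality gives $\mathbb P[\mu_0(B_{\ell^*})\ge\sigma]\le1/(\sigma L)$. With (3), this proves the bound on average over the instances, and hence for one of them. ∎

### A.2 Proofs from Section 4

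**Proof of Theorem 4.2.** Write $v=\mathrm{OPT}$, and let $\nu^i$ be the empirical distribution of $u^i_1,\dots,u^i_T$. Apply (2) to the *product* of the $\nu^i$. This gives an action $x^*$ for which the independent variables $Y_i=f^i(x^*,u^i)$, with $u^i\sim\nu^i$, satisfy $\mathbb E\max_iY_i\le v$. Put $y_i=\mathbb EY_i$.

Each learner faces a non-anticipatory sequence, so all $n+1$ regret bounds hold with probability at least $1-(n+1)\delta$. On that event, with $R=R(T,\delta)$,

$$
V(\bar\mu)\le\sum_i\max_{u\in\mathcal U^i}\frac1T\sum_tf^i(x_t,u)
\le\frac1T\sum_{t,i}f^i(x_t,u^i_t)+\frac{nR}T
\le\sum_iy_i+\frac{2nR}T .
$$

Since also $V\le1$, it remains to bound $\sum_iy_i$. Each $y_i\le v$, which settles the case $v\ge\theta$.

Suppose $v<\theta$. Every convex $\phi$ satisfies

$$
\phi(t)\ge\phi(0)+\frac t\theta\big(\phi(\theta)-\phi(0)\big)\qquad\text{for }t\in\{0\}\cup[\theta,1].
$$

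Thus replacing $Y_i$ by an independent $\{0,\theta\}$-valued variable of mean $y_i$ does not increase the expected maximum. After doing so for every $i$, the AM–GM inequality gives

$$
1-\frac v\theta\le\prod_i\Big(1-\frac{y_i}\theta\Big)\le\Big(1-\frac{\sum_iy_i}{n\theta}\Big)^n .
$$

Hence $\sum_iy_i\le n\theta(1-(1-v/\theta)^{1/n})$. ∎

**Proof of Theorem 4.3.** *Parameters.* Choose $a\in[\theta,1]$ and a rational $\pi\in(0,1]$ with

$$
a\big(1-(1-\pi)^n\big)<v,\qquad na\pi>b_0 .
$$

If $v>\theta$, take $\pi=1$ and $a$ slightly below $v$. Otherwise take $a=\theta$ and $\pi$ slightly below $1-(1-v/\theta)^{1/n}$. Next choose positive rationals $y$ and $\kappa$ with

$$
b_0<ny\le\min\{1,na\pi\},\qquad a\big(1-(1-\pi)^n\big)+n\kappa\le v .
$$

Let $q$ be a common denominator of $\pi,y,\kappa$. For a large integer $M$, put $B=\mathbb Z_q^n\times[M]$, $m=|B|$, and $K=\kappa m$.

*Decoys.* Fix $E\subseteq\mathbb Z_q$ of size $\pi q$. The *patterns* of objective $i$ are the vectors $x\mapsto a\,\mathbf 1[x_i+s\in E]$, for $s\in\mathbb Z_q$. A decoy is obtained from a pattern by setting any number of entries to $0$ and at most $K$ entries to $1$.

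Under a uniform $x$, patterns of different objectives are independent. The average maximum of $n$ decoys is therefore at most $a(1-(1-\pi)^n)+n\kappa\le v$. This is property 1.

*Hidden scenarios.* Fix disjoint sets $C_1,\dots,C_n\subseteq\mathbb Z_q$ of size $yq$, and draw independent uniform labels $c_x\in\mathbb Z_q$. Let $H^i$ consist of the $q$ vectors $x\mapsto\mathbf 1[c_x+s\in C_i]$. Using one uniform shift $s$ for all objectives gives property 2 with $b=ny$.

*Hiding.* Fix a query $(\{i\},w)$. Replacing $w$ by its positive part leaves the best decoy value unchanged and cannot lower the value of a hidden scenario. So assume $w\ge0$, and let $\tau$ be its $K$-th largest entry.

A uniformly random pattern has mean $a\pi\ge y$ in every coordinate. Setting the $K$ coordinates of largest weight to $1$ shows that some decoy has value at least

$$
y\sum_xw_x+(1-y)\Big(\sum_x(w_x-\tau)_++K\tau\Big).
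$$

On the other hand, a hidden scenario $z$ satisfies

$$
\langle w,z\rangle\le y\sum_xw_x+(1-y)\sum_x(w_x-\tau)_++\sum_x\min\{w_x,\tau\}(z_x-y).
$$

Since $y\le1/2$, it beats every decoy only if the last sum exceeds $K\tau/2$. This is impossible if $\tau=0$. Otherwise, for a fixed shift the $z_x$ are independent with mean $y$, and Hoeffding's inequality bounds the probability by $e^{-\kappa^2m/2}$. Property 3 thus holds with $p=qe^{-\kappa^2m/2}$.

*Conclusion.* Apply Proposition 3.4 with $\sigma=1-b_0/(ny)$ and $L=\lceil2/(\sigma\delta)\rceil$, and put $c=\kappa^2/(4L)$. For $Q\le e^{cN}$ we have $QLp\le Lqe^{-\kappa^2m/4}$, which is at most $\delta/2$ for all large $M$. All losses lie in $\{0,a,1\}$, so the instance has threshold $\theta$. ∎

### A.3 Proofs from Section 5

**Proof of Proposition 5.2.** In Fit, each sample is independent of the move recorded just before it, and the sequence fed to the learner is independent of the learner's randomness. Taking expectations in the regret bound shows that, for every fixed $u$, the output $\hat u$ satisfies

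$$
\mathbb E_{\hat u}\mathbb E_{\mu}\big[\mathbf 1_A(x)F_I(x,\hat u)\big]\ge\mathbb E_\mu\big[\mathbf 1_A(x)F_I(x,u)\big]-\bar R_T. \tag{4}
$$

The numbers of active indices are deterministic: $n_0=1$ and $n_{r+1}=n_r+\lceil n_r/(k-1)\rceil$. Thus

$$
n_{r+1}+k-1\le\frac k{k-1}(n_r+k-1).
$$

It follows that $J<n_J\le k(k/(k-1))^J\le n$. So the algorithm never runs out of indices, and $\alpha>0$. Also $n_r\le(k-1)(n_{r+1}-n_r)$, which gives

$$
\sum_{r<J}n_r\le(k-1)n. \tag{5}
$$

Fix $u_*$ attaining $V(\mu)$. Put $F_*(x)=F(x,u_*)$, and let $c(x)$ be an index attaining this maximum. Let $P_r$ be the active set after $r$ stages, let $g_r(x)$ be the largest loss of $x$ among the active objectives at that time, and put $W_r=\mathbb E\,\mathbb E_\mu g_r$.

In stage $r$, apply (4) to each group $G$, with the comparator that keeps the current scenarios on $G$ and uses $u_*^{j_G}$ for the new index. At $x\in A_G$ this comparator has value at least

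$$
g_r(x)+\mathbf 1[j_G=c(x)]\,\big(F_*(x)-g_r(x)\big)_+ .
$$

Conditional on the earlier stages, $j_G$ is uniform outside $P_r$. The conditional expectation of the second term is therefore at least

$$
\frac1n\Big(\mathbf 1[c(x)\notin P_r]\,F_*(x)-g_r(x)\Big).
$$

The sets $A_G$ partition $\mathcal X$, and the index sets $G\cup\{j_G\}$ are disjoint. On $A_G$, the function $g_{r+1}$ is at least the value of the scenarios fitted for $G\cup\{j_G\}$. Finally, $P_r$ is a uniformly random set of size $n_r$. Summing over the $n_{r+1}-n_r$ groups and taking expectations gives

$$
W_{r+1}\ge\Big(1-\frac1n\Big)W_r+\frac1n\Big(1-\frac{n_r}n\Big)V(\mu)-(n_{r+1}-n_r)\bar R_T .
$$

Unrolling from $W_0\ge0$, and using (5) and Bernoulli's inequality,

$$
W_J\ge\Big(1-\frac1n\Big)^J\frac{V(\mu)}n\sum_{r<J}\Big(1-\frac{n_r}n\Big)-n\bar R_T\ge\alpha V(\mu)-n\bar R_T. \qquad ∎
$$

**Proof of Theorem 5.3.** Each run of Split calls Fit fewer than $n$ times, which gives the bound on calls.

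The scenario $u_t$ is computed without the actual $\xi_t$. Hence the sequence $(u_t)$ is non-anticipatory, and $x_t$ has law $\mu_t$ conditional on the history and $u_t$. We apply, in order, the convexity of $V$, Proposition 5.2, and the regret bound for $\mathcal L_x$ together with (2):

$$
\alpha\,\mathbb EV(\bar\mu)\le\frac\alpha T\sum_t\mathbb EV(\mu_t)
\le\frac1T\sum_t\mathbb EF(x_t,u_t)+n\bar R_T
\le\mathrm{OPT}+(n+1)\bar R_T. \qquad ∎
$$

**Proof of Theorem 5.4.** Put $m=N/n^2\ge n^8$, $B=[m]$, and $a=\epsilon k$. The hypotheses imply $n\ge8k\ge16$ and $\epsilon\ge4/n$.

*The budget.* Let $\psi(t)=a(e^{\lambda t}-1)$ on $[0,v]$, and continue $\psi$ along its tangent for $t>v$. Then $\psi$ is convex and strictly increasing, with $\psi(0)=0$ and $\psi(v)=n$. Since $\psi'\le\lambda(\psi+a)$,

$$
\psi(t+t')+a\le e^{\lambda t'}\big(\psi(t)+a\big)\qquad(t,t'\ge0). \tag{6}
$$

The largest slope of $\psi$ is $\lambda(n+a)$. As $\lambda\le n\ln2$ and $a\le n/4$, we get $\psi(1)\le n^2$.

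For $d\in[0,1]^m$, define $\operatorname{cost}(d)=\frac1m\sum_x\psi(d_x)$. Every objective has the same decoys, namely the vectors of cost at most $1$. The pointwise maximum of $j$ decoys has cost at most $j$. By Jensen's inequality, the maximum of $n$ decoys has average at most $\psi^{-1}(n)=v$. This is property 1.

We also need an approximate converse:

$$
\text{if }1\le r\le k\text{ and }\operatorname{cost}(d)\le r-\epsilon,\text{ then }d\text{ is the pointwise maximum of }r\text{ decoys.} \tag{7}
$$

To see this, pack the coordinates in order into bins of capacity $m$, where coordinate $x$ has size $\psi(d_x)\le n^2$. Open a new bin when the next coordinate does not fit. If $r$ bins did not suffice, the total size would exceed $r(m-n^2)\ge(r-\epsilon)m$, a contradiction. The restrictions of $d$ to the bins, extended by zero, are the required decoys.

*Hidden scenarios.* Color the coordinates independently and uniformly with colors in $[n]$. Let $H^i$ contain only the indicator vector of color $i$. Property 2 holds with $b=1$.

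*Hiding.* Fix a query $(I,w)$ and put $r=|I|$. The decoys are closed under zeroing entries, so as before we may assume $w\ge0$.

Fix a nonempty set $I'\subseteq I$ of objectives that use their hidden scenario, and put $h=|I'|$. The set $S$ of coordinates with a color in $I'$ contains each coordinate independently with probability $h/n$. Every answer of this form has value $\langle w,\max\{d,\mathbf 1_S\}\rangle$ for some $d$ of cost at most $r-h$.

The vector $d$ may depend on $S$, so we bound all choices at once by duality. Put $s=r-h+\epsilon h\in(0,k]$, and let $d^*$ maximize $\langle w,\cdot\rangle$ over the vectors in $[0,1]^m$ of cost at most $s$. The zero vector satisfies the cost constraint strictly. Hence there is a Lagrange multiplier $\tau\ge0$ with $\tau\operatorname{cost}(d^*)=\tau s$ and

$$
w_xt-\tau\psi(t)\le w_xd^*_x-\tau\psi(d^*_x)\qquad(x\in B,\ t\in[0,1]). \tag{8}
$$

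Neither $d^*$ nor $\tau$ depends on the coloring. Define

$$
\gamma_x=w_x(1-d^*_x)+\tau\psi(d^*_x).
$$

Taking $t=1$ in (8) shows that $0\le\gamma_x\le\tau n^2$. Taking $t=d_x$ for $x\notin S$ shows that every $d$ of cost at most $r-h$ satisfies

$$
\begin{aligned}
\langle w,\max\{d,\mathbf 1_S\}\rangle
&\le\sum_{x\in S}w_x+\sum_{x\notin S}\big(w_xd^*_x-\tau\psi(d^*_x)\big)+\tau(r-h)m\\
&=\langle w,d^*\rangle-\tau\epsilon hm+\sum_{x\in S}\gamma_x .
\end{aligned} \tag{9}
$$

Since $s/n\le k/n\le\epsilon/2$,

$$
\mathbb E\sum_{x\in S}\gamma_x=\frac hn\langle w,\mathbf 1-d^*\rangle+\frac hn\tau sm
\le\frac hn\langle w,\mathbf 1-d^*\rangle+\frac{\tau\epsilon hm}2 .
$$

By Hoeffding's inequality, the sum exceeds its mean by more than $\tau\epsilon m/2$ with probability at most $\exp(-\epsilon^2m/(2n^4))\le e^{-m/n^6}$. (If $\tau=0$, the sum is identically zero.) Outside this event, (9) is at most $\langle w,d'\rangle$, where

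$$
d'=d^*+\frac hn(\mathbf 1-d^*)\in[0,1]^m .
$$

It remains to realize $d'$ with $r$ decoys. By (6), $\operatorname{cost}(d')+a\le e^{\lambda h/n}(s+a)$. Moreover,

$$
\frac{s+a}{r-\epsilon h+a}
=1-\frac{(1-2\epsilon)h}{r-\epsilon h+a}
\le1-\frac{(1-3\epsilon)h}k
\le\Big(1-\frac{1-3\epsilon}k\Big)^h=e^{-\lambda h/n}.
$$

The first inequality uses $r-\epsilon h+a\le(1+\epsilon)k$, and the second is Bernoulli's. Thus $\operatorname{cost}(d')\le r-\epsilon h\le r-\epsilon$, and (7) applies.

A union bound over $I'$ gives property 3 with $p=2^ke^{-m/n^6}$.

*Conclusion.* Apply Proposition 3.4 with $L=n^2$, $\sigma=\epsilon$, and $Q\le e^{m/(2n^6)}$. The probability that $V(\mu)\le1-\epsilon$ is at most

$$
\frac1{\epsilon n^2}+n^22^ke^{-n^2/2}\le\frac\epsilon{16}+\frac1n\le\epsilon. \qquad ∎
$$

### A.4 Proof of Theorem 3.2

Theorem 4.2 gives $\rho(n,1)\le n$. Theorem 4.3 with $\theta=0$, $v=1/n$, $b_0\to1$, and $\delta\to0$ gives $\rho(n,1)\ge n$.

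Let $k\ge2$ and $J_*=\log_{k/(k-1)}(n/k)$. We have

$$
(k-1)\ln(n/k)\le J_*\le k\ln(n/k).
$$

So $k/J_*\to0$ and $J_*/n\to0$ as $n/k\to\infty$, uniformly in $k$. Hence $\alpha=(1-o(1))J_*/n$, and Theorem 5.3 gives the upper bound.

Theorem 5.4 gives $\rho(n,k)\ge(1-\epsilon)^2/v$. Take $\epsilon=1/\ln(n/k)$, which is admissible for $n/k\ge e^4$. Then $\ln(1+n/(\epsilon k))=(1+o(1))\ln(n/k)$, and

$$
\frac\lambda n=\ln\frac k{k-1}-\ln\Big(1+\frac{3\epsilon}{k-1}\Big)\ge(1-6\epsilon)\ln\frac k{k-1}.
$$

Thus $v\le(1+o(1))J_*/n$, which gives the lower bound.

Finally, merging the objectives into groups of size at most $k$ and running Algorithm 1 shows that $1\le\rho(n,k)\le\lceil n/k\rceil$. This covers bounded $n/k$ in the last assertion. ∎

### A.5 Proof from Section 6

We use the following form of the Label Cover theorem [13, 14].

> For each $\gamma>0$ there are finite alphabets $\Sigma,\Gamma$ and a polynomial-time map from Boolean formulas to bipartite graphs $(A,B,E)$ without isolated vertices, with a map $\pi_{ab}:\Sigma\to\Gamma$ on each edge. A labeling satisfies the edge $ab$ if $\pi_{ab}$ sends the label of $a$ to that of $b$. If the formula is satisfiable, some labeling satisfies every edge. Otherwise every labeling satisfies at most a $\gamma$ fraction of the edges.

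**Proof of Theorem 6.1.** Choose $\gamma,\eta>0$ such that

$$
\sigma:=1-\rho\big(1/n+\sqrt\gamma\big)-\eta>0,
$$

and fix an integer $L>1/\sigma$.

*The block of a formula.* The actions are the pairs $(b,h)$ with $b\in B$ and $h:\Gamma\to[n]$. A scenario $u$ assigns a distribution $u_a$ on $\Sigma$ to every $a\in A$. Let $p_b$ be the law on $\Gamma$ obtained by choosing a uniform edge $ab$ at $b$, drawing a label from $u_a$, and applying $\pi_{ab}$. Define

$$
f^i\big((b,h),u\big)=p_b\big(h^{-1}(i)\big).
$$

This is linear in $u$ with values in $[0,1]$, and the block has polynomial size.

If the formula is satisfiable, let all objectives use the same satisfying labeling. Each $p_b$ is then a point mass, so $F=1$ on every action.

If it is unsatisfiable, draw $b$ in proportion to its degree and $h$ uniformly. For any scenario, labeling each $a$ from $u_a$ and each $b$ from $p_b$, independently, satisfies an expected fraction $\mathbb E_b\|p_b\|_2^2$ of the edges. This quantity is therefore at most $\gamma$. For fixed $b$, the loss $f^i$ has mean $1/n$ and variance at most $\|p_b\|_2^2/n$ over $h$. Hence, for any $n$ scenarios,

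$$
\mathbb EF\le\frac1n+\Big(\sum_i\mathbb E\big(f^i-\tfrac1n\big)^2\Big)^{1/2}\le\frac1n+\sqrt\gamma .
$$

*Discarding a formula.* Suppose the algorithm in the statement exists. Given formulas $\varphi_1,\dots,\varphi_L$, let block $\ell$ be the block of $\bigvee_{j\ne\ell}\varphi_j$. Form the explicit instance whose actions are the disjoint union of the blocks, and whose scenarios choose separately on each block. Run the algorithm, and discard the formula whose block receives the least mass.

We claim that if the list contained a satisfiable formula, it still does. This is clear if at least two were satisfiable. If only $\varphi_\ell$ was, then block $\ell$ is the only block of an unsatisfiable formula. So $\mathrm{OPT}\le1/n+\sqrt\gamma$, and

$$
1-\mu(\text{block }\ell)\le V(\mu)\le\rho\,\mathrm{OPT}+\eta\le1-\sigma .
$$

Block $\ell$ thus has mass at least $\sigma>1/L$, and $\varphi_\ell$ is kept.

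*Deciding satisfiability.* Start with a list containing the input formula. For each variable in turn, replace every formula in the list by its two restrictions. Then, while the list has at least $L$ members, apply the discarding step to any $L$ of them.

The list never has more than $2L$ members, and it contains a satisfiable formula exactly when the input is satisfiable. At the end all its members are constants. This decides satisfiability in polynomial time, so $\mathrm P=\mathrm{NP}$. ∎
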